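# One-Job MapReduce k-means++ on Randomly Split Data: An O(log k) Approximation from O(k + m log m) Vectors and a Dimension-Free Sketch

Claude

*Autonomous unpublished manuscript*

**Abstract**—The MapReduce k-means++ method of Xu et al. chooses $k$ centers in one job. Its $m$ mappers send $mk$ points, and its approximation ratio is $O(\alpha^2)$, where $\alpha=O(\log k)$ is the ratio of k-means++. Known one-job methods with better ratios also send at least $k$ points per mapper. We show that this is unnecessary when the data are split at random. Each mapper sends a few random signed sums of its local centers and a sketch of $k\,\mathrm{polylog}(mk)$ numbers, a count independent of the dimension. For every data set, $O(k+m\log m)$ vectors in total give ratio $O(\alpha)$. With $O(1/\varepsilon+\log m)$ times as many vectors and a larger sketch, the ratio is $(1+\varepsilon)\alpha$. Any other k-means algorithm can replace k-means++ in the reducer, and its ratio then replaces $\alpha$. The methods use shared randomness, and the ratios hold in expectation outside an event of arbitrarily small constant probability. For fixed $\varepsilon$, the message length is optimal up to logarithmic factors.

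**Index Terms**—k-means; k-means++; MapReduce; Approximation; Communication

## 1 Introduction

k-means clustering is a basic tool of data analysis, and k-means++ [2] is its standard initialization. The expected cost of k-means++ is within a factor $\alpha=O(\log k)$ of the optimum, but the algorithm makes $k$ dependent passes over the data. Xu et al. [1] reduce this to one MapReduce job. Each of $m$ mappers runs k-means++ on its split, and the reducer runs weighted k-means++ on the $mk$ resulting centers. Their main theorem gives the ratio $O(\alpha^2)$.

This method has two weaknesses. (1) The ratio is squared. This can be repaired by oversampling in the mappers [4], [5] or by sending coresets [6]. (2) The job ships $mk$ vectors of dimension $d$ to produce only $k$. Both repairs increase this number.

The second weakness does not disappear merely because the splits are random. A mapper that sees a location once cannot tell whether many other mappers see it too, or whether it is a unique point that needs its own center. It is therefore unsafe to drop any local center. Our mappers drop none, and send random sums of their centers instead. A low-dimensional sketch tells the reducer which centers of different mappers lie close together. The reducer treats each such collection as one unknown and solves for all the unknowns jointly.

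Call a random split *$\gamma$-diffuse* if the points are placed independently and no point goes to any one mapper with probability above $\gamma$. The uniformly random split has $\gamma=1/m$, and an arbitrary fixed split has $\gamma=1$. We make no separation or distributional assumption about the points themselves. With $L=\log(2mk)$, our contributions are as follows.

- We give a one-job method with ratio $O(\alpha)$ in which each mapper sends $O(\gamma k+\log m)$ vectors and $O(kL^2)$ further numbers (Theorem 1, Corollary 1).
- We improve the ratio to $(1+\varepsilon)\alpha$, using $O((\gamma k+\log m)(1/\varepsilon+\log m))$ vectors and $k\,\mathrm{poly}(L/\varepsilon)$ further numbers per mapper (Theorem 2). With an exact solver in the reducer, the ratio is $1+\varepsilon$.
- For $\omega$-bit coordinates with $2^{d\omega}\ge100k^2$, we prove that every one-job method with a finite ratio needs messages of $\Omega((\gamma k+1)d\omega+k)$ bits (Theorem 3).

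The upper bounds use shared randomness, take $\gamma$ as a parameter, and exclude a failure event of any fixed probability $\delta>0$.

For uniformly random splits and fixed $\varepsilon$, the shuffle thus falls from $mkd$ numbers to $kd+md+mk$, up to logarithmic factors. The saving requires $m$, $k$ and $d$ all to exceed these factors. Theorem 3 shows that no such saving is possible for worst-case splits.

Section 2 discusses earlier work and Section 3 gives preliminaries. Section 4 presents and analyzes the method, and Section 5 improves its ratio. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related Work

Clustering the parts of a data set and then clustering the weighted centers goes back to Guha et al. [3]. Ailon et al. [4] obtained ratio $O(\log k)$ with $O(k\log k)$ centers per part. The bicriteria theorem of Aggarwal et al. [5] lowers this to $O(k)$ centers, so for $\gamma=1$ the ratio in Theorem 1 was already attainable. Coresets lose only a factor $1+\varepsilon$ and have size nearly linear in $k$ [6]. Balcan et al. [7] share the sampling budget among the machines, and Zhu et al. [8] compress the coordinates of a coreset. All these summaries retain at least $k$ full-dimensional centers per machine.

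More is possible with interaction. Scalable k-means++ [9], [10] samples over several rounds. Cohen-Addad et al. [11] give an interactive coreset protocol whose communication, for fixed $\varepsilon$, is $mk+kd$ up to logarithmic factors. Chen et al. [12] proved an $\Omega(mk)$ lower bound for worst-case splits. Our method comes within an additive $md$ and logarithmic factors of the interactive bound, using one message per mapper on random splits. Random splits are a standard model for composable summaries [13]. We know of no earlier one-job k-means method in that model that avoids the product $mkd$ on all data sets.

Several ingredients are borrowed. Encoding correlated sources separately and decoding them jointly is the idea of Slepian and Wolf [14]. Our radii and greedy selection are those of Mettu and Plaxton [15]. Sketched least squares and the variance estimate of Lemma 5 follow Sarlós [16]. Block-diagonal sketches were studied by Srinivasa et al. [17], and refinement with fresh sketches by Pilanci and Wainwright [18]. Cohen et al. [19] use random projections for distributed k-means. Lemma 2 adapts progress arguments from [5], [9], [10], and Section 6 uses the information method of Bar-Yossef et al. [20].

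The main new step is to show that the Mettu–Plaxton cells, computed from the sketch alone, put only a small share of the unknowns on each mapper. This is what makes a few sums per mapper sufficient.

## 3 Preliminaries

### 3.1 Problem and Notation

The input is a multiset $X$ of $n$ points in $\{0,\dots,2^\omega-1\}^d$. For a set $C$ of centers in $\mathbb R^d$, let
$$SSE(X,C)=\sum_{x\in X}\min_{c\in C}\|x-c\|^2 .$$
For a weighted set, each term is multiplied by its weight. Let $OPT$ be the minimum over $|C|\le k$, and put $f^*=OPT/k$. Since the points are integral, either $OPT=0$ or $OPT\ge1/2$.

The *cost* of a set $P$ is its $SSE$ about its centroid. With weights $w$, it equals
$$\frac1{2w(P)}\sum_{x,x'\in P}w_xw_{x'}\|x-x'\|^2. \tag{1}$$

Throughout, $\delta>0$ is a small fixed constant, and hidden constants may depend on it. We use three published results.

**Fact 1** ([21]). Let $0<\eta<1$, and let $\Pi$ be a $t\times d$ matrix with independent uniform entries $\pm t^{-1/2}$. For a suitable $t=O(\eta^{-2}\log(N/\delta))$, with probability at least $1-\delta$, it preserves all squared distances among $N$ given points within a factor $1\pm\eta$.

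**Fact 2** ([22]). Let $Z$ have $p$ columns and independent centered Gaussian entries, with $\mathbb EZ^TZ=I$. Suppose every entry has variance at most $\sigma_*^2$, and the variances in every row sum to at most $\sigma^2$. Then $\mathbb E\|Z^TZ-I\|=O(\xi+\xi^2)$ in operator norm, where $\xi=\sigma+\sigma_*\sqrt{\ln 2p}$.

**Fact 3** ([6]). Given a finite Euclidean point set $P$, an integer $K$ and $\eta,\delta'\in(0,1/2)$, one can compute in polynomial time a nonnegatively weighted subset $S$ of size $K\,\mathrm{poly}(1/\eta,\log(K/\delta'))$ with the following property. With probability at least $1-\delta'$, we have $SSE(S,C)\in(1\pm\eta)SSE(P,C)$ for all $|C|\le K$. Such an $S$ is an *$\eta$-coreset for $K$ centers*.

### 3.2 K-means++

k-means++ draws its first center uniformly. It draws each later center with probability proportional to the squared distance from the current centers. Arthur and Vassilvitskii proved the following.

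**Fact 4** ([2]). After $k$ draws, the expected $SSE$ is at most $\alpha\,OPT$, where $\alpha=8(\ln k+2)$. Moreover, fix the current centers and any subset $P$ of the data. Conditioned on the next draw falling in $P$, the expected $SSE$ of $P$ after that draw is at most 8 times the cost of $P$.

The second statement appears in [2] for an optimal cluster, and its proof applies to any subset. See [23], [24] for sharper constants.

Our reducer calls an arbitrary algorithm $\mathcal A$ for weighted Euclidean k-means, with expected ratio $\beta\ge1$. Weighted k-means++ gives $\beta=\alpha$.

### 3.3 The MapReduce Model

The input is split into multisets $X_1,\dots,X_m$, where $m\ge2$. Mapper $i$ sees $X_i$, the job parameters (which do not include $n$), and a shared random string. It sends one message to the reducer, which also sees the random string and outputs at most $k$ centers. The random string is not counted as communication.

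A *word* has $O(\omega+\log(nd/\varepsilon))$ bits, with $\varepsilon=1$ in Section 4. A *vector* consists of $d$ words.

## 4 Coded MapReduce k-means++ and Theoretical Analysis

### 4.1 Coded MapReduce k-means++

Suppose mapper $i$ holds a set $Y_i$ with positive weights $w_y$. Let $Y$ be the disjoint union of these sets, so coincident points of different mappers remain distinct elements. In a *code of length $r$*, mapper $i$ sends the vectors
$$\sum_{y\in Y_i}s_{l,y}\sqrt{w_y}\;y,\qquad l=1,\dots,r,$$
where the $s_{l,y}$ are independent uniform signs from the shared string.

Let $M$ be the matrix with rows $\sqrt{w_y}\,y$. Let $G$ be the block-diagonal matrix whose entry in row $(i,l)$ and column $y\in Y_i$ is $s_{l,y}/\sqrt r$. The code gives the reducer $GM$.

The method has a parameter $\kappa\in[1,2k]$, explained in Definition 1. Set
$$K=1+\lceil70k\ln(2mk/\delta)\rceil,\qquad r=\lceil c_0(\kappa+\ln k)\rceil,\qquad c_1=4000,$$
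where $c_0$ is a sufficiently large constant. All mappers use the same matrix $\Pi$ from Fact 1, with $\eta=1/10$ and $N=mK$.

**Algorithm 1: Mapper phase**

1. Run k-means++ on $X_i$ for $K$ draws, stopping early if the $SSE$ becomes zero. Call the chosen points *anchors*, and let $Y_i$ be their set.
2. Assign each $x\in X_i$ to a nearest anchor $a(x)\in Y_i$. Let $n_y$ be the number of points assigned to $y$, and let $w_y$ be the least power of 4 with $w_y\ge n_y$.
3. Send $(\Pi y,n_y)$ for every $y\in Y_i$, and a code of length $r$.

The reducer knows the distances $d_\Pi(y,y')=\|\Pi y-\Pi y'\|$. Let $B(y,R)\subseteq Y$ be the closed ball for $d_\Pi$. For a price $f>0$, define the *radius*
$$\rho(y)=\min\{R:\ R^2\,w(B(y,R))\ge f\}.$$
Note that $\rho(y)^2\le f$, because $w_y\ge1$.

**Algorithm 2: Reducer phase**

1. Find the smallest $f\in\{2^j/(8k):j=0,1,\dots\}$ such that
$$\sum_{y\in Y_i}w_y\rho(y)^2\le c_1\kappa f\ \text{ for all } i,\qquad \sum_{y\in Y}w_y\rho(y)^2\le c_1kf. \tag{2}$$
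2. Scan the anchors in nondecreasing order of radius. Make $y$ a *leader* unless it is blocked by an earlier leader $z$ with $d_\Pi(y,z)\le2\rho(y)$.
3. Assign each anchor in a leader's ball $B(z,\rho(z))$ to $z$. Assign every other anchor to a leader that blocked it. This gives *cells* $Q_1,\dots,Q_p$.
4. Let $U$ be the $|Y|\times p$ matrix with $U_{yj}=\sqrt{w_y/w(Q_j)}$ for $y\in Q_j$, and zeros elsewhere. Compute
$$H=U^TG^TGU,\qquad \hat M=UH^{-1}U^TG^T(GM).$$
Write row $y$ of $\hat M$ as $\sqrt{w_y}\,\hat y$.
5. Run $\mathcal A$ on the points $\hat y$ with weights $n_y$, and output its centers $C$.

If no $f\le2nd4^\omega$ satisfies (2), or if $H$ is singular, the output is arbitrary.

**System Issues.** The weights are perfect squares, so the coded sums are integer vectors. So are the vectors $\sqrt t\,\Pi y$. The messages are therefore exact, with one word per entry. A mapper with a nonempty split takes $O(|X_i|kdL)$ arithmetic operations. Apart from the call to $\mathcal A$, the reducer runs in polynomial time.

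### 4.2 Theoretical Analysis

Table 1 collects the symbols used in the analysis.

TABLE 1: Symbols and Definitions

| Symbol | Definition |
|---|---|
| $f^*$ | $OPT/k$ |
| $P(x)$, $\mu(x)$ | the group of $x$ in Definition 1, and its centroid |
| $h_i$ | $\sum_{x\in X_i}1/\lvert P(x)\rvert$ |
| $v_i$ | $\sum_{x\in X_i}\lVert x-\mu(x)\rVert^2$ |
| $Q(y)$, $z(y)$ | the cell of anchor $y$, and its leader |
| $U_i$, $R_i$ | the rows of $U$, $R$ that belong to mapper $i$ |

**Definition 1.** A *grouping* is a partition of $X$ into at most $2k$ groups, each of cost at most $2f^*$, with total cost at most $OPT$. A split is *$\kappa$-spread* if some grouping satisfies $h_i\le\kappa$ and $v_i\le\kappa f^*$ for all $i$.

The grouping is used only in the analysis. Note that $\sum_ih_i\le2k$ and $\sum_iv_i\le kf^*$.

**Lemma 1.** Every split is $2k$-spread. A $\gamma$-diffuse split is $(4\gamma k+2\ln(2m/\delta))$-spread with probability at least $1-\delta$.

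*Proof.* If $OPT=0$, group equal points together. Otherwise, charge each point its squared distance to its optimal center. Points with charge above $f^*$ become singleton groups. Scan the remaining points of each optimal cluster, and close a group as soon as its total charge reaches $f^*$.

Each singleton or closed group has charge at least $f^*$, so there are at most $k$ of them. There are also at most $k$ leftover groups. Closed and leftover groups have charge at most $2f^*$, and the cost of a group never exceeds its charge. We thus have a grouping, which proves the first claim.

Let $Z$ be a sum of independent $[0,1]$-valued variables with $\mathbb EZ\le\nu$. Then $\mathbb Ee^Z\le e^{2\nu}$, so $\Pr[Z>2\nu+\tau]\le e^{-\tau}$. Take $\tau=\ln(2m/\delta)$. Apply this bound to each $h_i$ with $\nu=2\gamma k$ and, if $OPT>0$, to each $v_i/(2f^*)$ with $\nu=\gamma k/2$. A union bound proves the second claim. □

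From now on, fix a $\kappa$-spread split and its grouping.

**Lemma 2.** With probability at least $1-\delta$, every mapper $i$ and every group $P$ satisfy
$$\sum_{x\in X_i}\|x-a(x)\|^2\le12v_i,\qquad \sum_{x\in P}\|x-a(x)\|^2\le21f^*. \tag{3}$$

*Proof.* Fix $i$, and let $v_{i,P}=\sum_{x\in X_i\cap P}\|x-\mu(x)\|^2$. Call the piece $X_i\cap P$ *open* while its $SSE$ to the current anchors exceeds $10v_{i,P}+v_i/k$. A piece that closes never reopens.

Suppose $q\ge1$ pieces are open. Their total $SSE$ exceeds $qv_i/k$, while the other pieces contribute at most $12v_i$. Since $q\le2k$, the next draw falls in an open piece with probability at least $q/(q+12k)\ge q/(14k)$. The cost of that piece is at most $v_{i,P}$. By Fact 4 and Markov's inequality, it closes with probability at least $1/5$.

Each draw after the first thus multiplies the expected number of open pieces by at most $1-1/(70k)$. After $K$ draws this expectation is at most $\delta/m$. With probability at least $1-\delta$, no mapper has an open piece. Summing over groups gives the first inequality. Summing over mappers gives at most $20f^*+\sum_iv_i/k\le21f^*$, which is the second. □

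Lemmas 3, 4 and 6 assume (3) and the event of Fact 1 for $Y$. In particular, $d_\Pi^2$ is within a factor 2 of the true squared distance.

**Lemma 3.** Condition (2) holds for every positive $f\ge f^*$. Consequently, if $OPT>0$, the reducer chooses $f\le2f^*$. If $OPT=0$, it chooses $f=1/(8k)$, and every anchor in $B(y,2\rho(y))$ coincides with $y$.

*Proof.* By (3) and the inequality $\|u+u'\|^2\le2\|u\|^2+2\|u'\|^2$,
$$\sum_{x\in X_i}\|a(x)-\mu(x)\|^2\le26v_i,\qquad \sum_{x\in P}\|a(x)-\mu(x)\|^2\le46f .$$
Fix $x$, and write $P=P(x)$ and $\mu=\mu(x)$. At least half of the points $x'\in P$ have $\|a(x')-\mu\|^2\le92f/|P|$. Their anchors have total weight at least $|P|/2$, and they lie in $B(a(x),R)$ for
$$R^2=4\|a(x)-\mu\|^2+368f/|P|.$$
Since $R^2|P|/2\ge f$, we obtain $\rho(a(x))\le R$. Using $w_y\le4n_y$ and summing over $X_i$ gives
$$\sum_{y\in Y_i}w_y\rho(y)^2\le416v_i+1472fh_i .$$
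The right side is at most $1888\kappa f$, and its sum over $i$ is at most $3360kf$. This proves (2).

If $OPT>0$, then $f^*\ge1/(2k)$, so some candidate price lies in $[f^*,2f^*]$. If $OPT=0$, the first candidate passes. Then $4\rho(y)^2\le1/2$, whereas anchors at distinct locations have $d_\Pi^2\ge0.9$. □

**Lemma 4.** The cells are well defined, and $d_\Pi(y,z(y))\le2\rho(y)$ for all $y$. Moreover, $\|U_i\|_F^2\le4c_1\kappa$ for all $i$, and $p\le4c_1k$.

*Proof.* If leader $z$ precedes leader $z'$, then $d_\Pi(z,z')>2\rho(z')\ge\rho(z)+\rho(z')$. The leaders' balls are therefore disjoint, and each cell contains the whole ball of its leader.

Let $z=z(y)$. We claim that both $d_\Pi(y,z)$ and $\rho(z)$ are at most $2\rho(y)$. This is clear if $z$ blocked $y$. It is also clear if $y\in B(z,\rho(z))$ and $\rho(y)\ge\rho(z)$.

In the remaining case, $y\in B(z,\rho(z))$ and $\rho(y)<\rho(z)$, so $y$ is scanned before $z$. Some leader $z'$ preceding $z$, possibly $y$ itself, has $d_\Pi(y,z')\le2\rho(y)$. Since $z'$ did not block $z$,
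$$2\rho(z)<d_\Pi(z,z')\le\rho(z)+2\rho(y).$$
Thus $d_\Pi(y,z)\le\rho(z)<2\rho(y)$, and the claim follows.

Hence $w(Q(y))\ge f/\rho(z)^2\ge f/(4\rho(y)^2)$, and
$$\|U_i\|_F^2=\sum_{y\in Y_i}\frac{w_y}{w(Q(y))}\le\frac4f\sum_{y\in Y_i}w_y\rho(y)^2 .$$
Now apply (2), noting that $U^TU=I$ and so $p=\sum_i\|U_i\|_F^2$. □

**Lemma 5.** For a code of any length $r$, we have $\mathbb EG^TG=I$. For any fixed matrices $U,R$ with rows indexed by $Y$,
$$\mathbb E\|U^T(G^TG-I)R\|_F^2\le\frac2r\sum_i\|U_i\|_F^2\|R_i\|_F^2 .$$

*Proof.* It suffices to consider single columns $u$ and $u'$. The diagonal entries of $G^TG$ equal 1, so
$$u^T(G^TG-I)u'=\frac1r\sum_{i,l}\ \sum_{\{y,y'\}\subseteq Y_i}s_{l,y}s_{l,y'}(u_yu'_{y'}+u_{y'}u'_y),$$
where the inner sum is over pairs of distinct elements. The sign products have mean zero and are orthonormal. The bound follows from $(u_yu'_{y'}+u_{y'}u'_y)^2\le2(u_yu'_{y'})^2+2(u_{y'}u'_y)^2$. □

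**Lemma 6.** With probability at least $1-2\delta$ over $G$, the matrix $H$ is invertible and
$$\sum_yw_y\|y-\hat y\|^2=O(kf).$$
If $OPT=0$, the left side is zero on this event.

*Proof.* The cells do not depend on $G$. Form $G'$ by multiplying each sign in $G$ by the absolute value of an independent standard Gaussian. Then $\mathbb E[G'^TG'-I\mid G]=\frac2\pi(G^TG-I)$. With $Z=G'U$, Jensen's inequality gives
$$\mathbb E\|H-I\|\le\tfrac\pi2\,\mathbb E\|Z^TZ-I\| .$$

The cells are disjoint, so $Z$ has independent Gaussian entries. The entry in row $(i,l)$ and column $j$ has variance $w(Y_i\cap Q_j)/(r\,w(Q_j))\le1/r$. By Lemma 4, the variances in each row sum to at most $4c_1\kappa/r$, and $p\le4c_1k$. For large $c_0$, Fact 2 gives $\mathbb E\|H-I\|\le\delta/2$. So with probability at least $1-\delta$, the matrix $H$ is invertible and $\|H^{-1}\|\le2$.

Write $M=UV+R$, where row $j$ of $V$ is $\sqrt{w(Q_j)}$ times the leader of $Q_j$, and row $y$ of $R$ is $\sqrt{w_y}(y-z(y))$. Lemma 4 and (2) give $\|R\|_F^2\le8c_1kf$. If $OPT=0$, Lemma 3 gives $R=0$. Substitution yields
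$$\hat M-M=UH^{-1}\big(U^TR+U^T(G^TG-I)R\big)-R .$$
We may assume $r\ge8c_1\kappa$. Lemma 5 and Markov's inequality then give $\|U^T(G^TG-I)R\|_F^2\le\|R\|_F^2/\delta$ with probability at least $1-\delta$. On both events, $\|\hat M-M\|_F=O(\|R\|_F)$. □

**Theorem 1.** Fix $\delta>0$, and let the split be $\kappa$-spread, where $1\le\kappa\le2k$ is given. There is a one-job method in which each mapper sends $O(\kappa+\log k)$ vectors and $O(kL^2)$ further words, such that on an event $\mathcal E$ of probability at least $1-\delta$,
$$\mathbb E[SSE(X,C)\mid\mathcal E]\le O(\beta)\,OPT .$$

*Proof.* Use Algorithms 1 and 2. The message bounds follow from $K=O(kL)$ and $t=O(L)$.

Let $\mathcal E$ be the intersection of the events of Lemma 2, Fact 1 and Lemma 6. It has probability at least $1-4\delta$ and does not involve the coins of $\mathcal A$. Let $\hat X$ be obtained by moving each $x$ to the estimate of its anchor. On $\mathcal E$, inequality (3) and Lemmas 3 and 6 bound the total squared movement by
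$$\Delta\le24\,OPT+2\sum_yw_y\|y-\hat y\|^2=O(OPT).$$
The optimum of $\hat X$ is at most $2OPT+2\Delta$, and $SSE(X,C)\le2\Delta+2SSE(\hat X,C)$. Since $\mathcal A$ runs on $\hat X$, the expected $SSE$ is at most $2\Delta+4\beta(OPT+\Delta)$. Finally, replace $\delta$ by $\delta/4$. □

**Corollary 1.** For a $\gamma$-diffuse split, the guarantee of Theorem 1 holds with $O(\gamma k+\log m)$ vectors per mapper. For the uniformly random split, this is $O(k+m\log m)$ vectors in total.

*Proof.* Take $\kappa=\min\{2k,\,4\gamma k+2\ln(2m/\delta)\}$, add the event of Lemma 1 to $\mathcal E$, and rescale $\delta$. Since $\gamma\ge1/m$, we have $\ln k\le\gamma k+\ln m$. □

## 5 Improved Coded MapReduce k-means++

Lemma 6 bounds the total decoding error, but that error could be concentrated on one mapper. We first reduce it on every mapper. The decoded anchors then serve to lower the variance when we estimate the final centroids. All additional codes are sent in the same job, and the iteration takes place inside the reducer.

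Both stages use one operation. Suppose the reducer has estimates $\hat y$ of a weighted set $Y$, with matrix $\hat M$. Suppose it also has a code of length $r$ whose signs are independent of these estimates. The *corrected estimates* $\tilde y$ are defined by the rows $\sqrt{w_y}\,\tilde y$ of
$$\tilde M=\hat M+G^T(GM-G\hat M).$$

**Lemma 7.** Let $e=\max_i\mathbb E\sum_{y\in Y_i}w_y\|y-\hat y\|^2$. For a fixed nonempty $B\subseteq Y$, the weighted mean of the $\tilde y$ over $B$ is an unbiased estimate of the centroid of $B$. Its mean squared error is at most $2e/(r\,w(B))$.

*Proof.* The error is $u^T(G^TG-I)(M-\hat M)$, where $u_y=\sqrt{w_y}/w(B)$ on $B$ and $u_y=0$ elsewhere. Apply Lemma 5 conditionally on $\hat M$, take expectations, and use $\sum_i\|u_i\|^2=1/w(B)$. □

For $0<\varepsilon\le1$, set
$$\eta=\varepsilon/10,\qquad T=\lceil\log_2(2k/\kappa)\rceil,\qquad r_1=\lceil4c_1\kappa\rceil,\qquad r_2=\lceil c_2\kappa/\varepsilon\rceil,$$
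where $c_2$ is a sufficiently large constant.

**Algorithm 3: Improved mapper phase**

1. Regard $X_i$ as a subset of $\mathbb R^d\times\{0\}\subset\mathbb R^{d+1}$. Compute there an $\eta$-coreset $S_i$ for $K$ centers, with weights $u_s>0$ and failure probability $\delta/m$. Let $S$ be the disjoint union of the $S_i$.
2. Run Algorithm 1, now choosing $t$ so that Fact 1 applies to $Y\cup S$ with accuracy $\eta$.
3. Send $T+1$ further independent codes of length $r_1$ for $Y_i$.
4. Send $(\Pi s,u_s)$ for every $s\in S_i$, and an independent code of length $r_2$ for $S_i$.

These messages can also be made exact. Start from an $(\eta/4)$-coreset with distinct points, and round each $\sqrt{u_s}$ up to a multiple of $1/\lceil8/\eta\rceil$. This raises $u_s$ by at most $(u_s+2)\eta/8$. Since $S_i\subseteq X_i$, the result is an $\eta$-coreset. Testing with a distant center shows that its total weight is at most $2n$, so each entry fits in a word.

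**Algorithm 4: Improved reducer phase**

1. Run steps 1–4 of Algorithm 2.
2. Repeat $T+1$ times, each time with an unused code: correct the estimates, then replace every $\hat y$ by the weighted mean of the corrected estimates over $B(y,\rho(y))$.
3. For each $s\in S_i$, choose $y\in Y_i$ minimizing $d_\Pi(s,y)^2+\rho(y)^2$, and set $\hat s=\hat y$. Correct these estimates with the code for $S$, obtaining $\tilde s$.
4. Run $\mathcal A$ on the weighted set $\Pi S$, and partition $S$ by the nearest returned center in the projected space.
5. For each nonempty part, output the weighted mean of its $\tilde s$.

**Theorem 2.** Fix $\delta>0$, let $0<\varepsilon\le1$, and let the split be $\kappa$-spread, where $1\le\kappa\le2k$ is given. There is a one-job method in which each mapper sends
$$O\big(\kappa/\varepsilon+\kappa\log(4k/\kappa)+\log k\big)$$
vectors and $k\,\mathrm{poly}(L/\varepsilon)$ further words, such that on an event $\mathcal E$ of probability at least $1-\delta$,
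$$\mathbb E[SSE(X,C)\mid\mathcal E]\le(1+\varepsilon)\beta\,OPT .$$
For a $\gamma$-diffuse split, $O((\gamma k+\log m)(1/\varepsilon+\log m))$ vectors per mapper suffice. The method takes polynomial time apart from one call to $\mathcal A$.

*Proof.* Use Algorithms 3 and 4. The size and time bounds follow from the parameters and Facts 1 and 3. For a diffuse split, choose $\kappa$ as in Corollary 1, so that $4k/\kappa\le2m$.

Let $\mathcal E$ be the event that Lemma 2, Fact 1, Lemma 6 and all the coreset constructions succeed. Its probability is at least $1-5\delta$. Fix any outcome in $\mathcal E$ of the anchors, the coresets, $\Pi$ and the first code. This fixes $f$, the radii and the anchor choices in step 3. The expectations below are over the later codes and the coins of $\mathcal A$.

*Anchors.* Let $e_j$ be the quantity $e$ of Lemma 7 after $j$ repetitions of step 2. Lemma 6 gives $e_0=O(kf)$. The ball $B(y,\rho(y))$ has weight at least $f/\rho(y)^2$, and its true centroid is within $\sqrt2\rho(y)$ of $y$. By Lemma 7, after repetition $j+1$,
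$$\mathbb E\|y-\hat y\|^2\le2\rho(y)^2\Big(1+\frac{e_j}{r_1f}\Big). \tag{4}$$
Summing with (2) gives $e_{j+1}\le2c_1\kappa f+e_j/2$. Hence $e_T\le4c_1\kappa f+2^{-T}e_0=O(\kappa f)$. Applying (4) to the last repetition gives $\mathbb E\|y-\hat y\|^2=O(\rho(y)^2)$ for every anchor.

*Coreset points.* For $s\in S_i$, the choice in step 3 now gives
$$\mathbb E\|s-\hat s\|^2=O\Big(\min_{y\in Y_i}\big(\|s-y\|^2+\rho(y)^2\big)\Big).$$
The minimum is the squared distance from $(s,0)$ to the set of at most $K$ centers $(y,\rho(y))\in\mathbb R^{d+1}$. The coreset property, (2) and (3) imply
$$\mathbb E\sum_{s\in S_i}u_s\|s-\hat s\|^2=O\Big(\sum_{x\in X_i}\big(\|x-a(x)\|^2+\rho(a(x))^2\big)\Big)=O(v_i+\kappa f). \tag{5}$$
If $OPT>0$, this is $O(\kappa f^*)$ by Lemma 3.

If $OPT=0$, the anchor estimates are exact at the start and remain exact, because each ball contains only one location. By (3), every $s\in S_i$ coincides with an anchor in $Y_i$. Step 3 picks such an anchor, since $\rho^2\le1/8<0.9$. So the left side of (5) is zero, and the bound $O(\kappa f^*)$ holds in both cases.

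*Centers.* Let $\Phi$ be the sum of the costs, in $\mathbb R^d$, of the parts found in step 4. By (1), $\Pi$ preserves the cost of every partition of $S$ within $1\pm\eta$. Also, $S$ is an $\eta$-coreset of $X$. Therefore
$$\mathbb E\Phi\le\frac{(1+\eta)^2}{1-\eta}\,\beta\,OPT .$$

Serving a part $B$ from its estimated centroid adds $u(B)$ times the squared estimation error. The partition is independent of all the later codes. By Lemma 7 and (5), each part thus adds $O(\kappa f^*/r_2)$ in expectation. There are at most $k$ parts, so
$$\mathbb E\,SSE(X,C)\le\frac{\mathbb E\,SSE(S,C)}{1-\eta}\le\Big(\frac{1+\eta}{1-\eta}\Big)^2\beta\,OPT+O\Big(\frac{\kappa}{r_2}\Big)OPT .$$
The first term is at most $(1+\varepsilon/2)\beta\,OPT$. For large $c_2$, the second is at most $\varepsilon\,OPT/2$. Rescaling $\delta$ completes the proof. □

## 6 Lower Bounds

The following bounds allow arbitrary encodings, shared randomness and unlimited computation.

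**Theorem 3.** Let $1/m\le\gamma\le1$ and $2^{d\omega}\ge100k^2$. Consider a one-job method with $b$-bit messages. Suppose that, for every input of at most $mk$ points and every $\gamma$-diffuse split, it achieves some finite ratio with probability at least $2/3$. Then
$$b\ge\tfrac12\lceil\gamma k/2\rceil\,d\omega-1\qquad\text{and}\qquad b\ge k/600 .$$

*Proof.* Let $\Gamma=2^{d\omega}$ be the number of grid points. If the input has at most $k$ distinct points, then $OPT=0$, and a successful output contains all of them.

*First bound.* Draw $k$ independent uniform grid points. Place each uniformly among $\lceil1/\gamma\rceil$ fixed mappers. Some mapper receives at least $h=\lceil\gamma k/2\rceil$ points. Condition on the placement, the method's coins, and all points except $h$ points of that mapper. At most $2^b$ outputs remain possible. Each contains all $h$ points with probability at most $(k/\Gamma)^h\le2^{-hd\omega/2}$. Thus $2^{b-hd\omega/2}\ge2/3$.

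*Second bound.* Define a *base distribution* as follows. Each grid point $j$ is active ($Z_j=1$) independently with probability $\theta=k/(100\Gamma)$. An active point has a Poisson number of copies with mean $m$, and the copies are split uniformly. Let $N_{ij}$ be the number of copies of $j$ on mapper $i$. Given $Z$, these counts are independent Poisson variables with means $Z_j$. On oversized inputs, extend the method arbitrarily with $b$-bit messages.

Choose a mapper $i^*$ and a grid point $j^*$ uniformly. Generate all other locations from the base distribution. In experiment 0, there is no copy of $j^*$. In experiment 1, there is exactly one copy, placed on mapper $i^*$.

In experiment 1 the input is split uniformly. By Markov's inequality, with probability at least $0.98$ it has at most $k$ distinct points and at most $mk$ points. So the output contains $j^*$ with probability at least $0.65$.

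Experiment 0 is within total variation distance $\theta$ of the base distribution with an independent $j^*$. Its output therefore contains $j^*$ with probability at most $\theta+k/\Gamma\le0.02$. By averaging, fix the method's coins so that the two probabilities differ by at least $0.6$.

Let $\Lambda_i$ be the message of mapper $i$. Condition on $i^*=i$, on $j^*=j$, and on the activity $Z_{-j}$ of the other locations. The messages of the other mappers are independent of $\Lambda_i$, and they have the same law in both experiments. In experiment $\ell\in\{0,1\}$, the law of $\Lambda_i$ equals its base law given $Z_{-j}$, $Z_j=1$ and $N_{ij}=\ell$. Let $\tau$ be the total variation distance between these two laws. Then $\mathbb E\tau\ge0.6$.

In the base distribution, given $Z_j=1$, each of the values $N_{ij}=0$ and $N_{ij}=1$ has probability $1/e$. Let $\tau_0,\tau_1$ be the distances of the two laws from the law of $\Lambda_i$ given only $Z_{-j}$ and $Z_j=1$. By Pinsker's inequality, the mutual information between $\Lambda_i$ and $N_{ij}$ under this conditioning is at least $\frac2e(\tau_0^2+\tau_1^2)\ge\tau^2/e$ nats.

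The counts are independent given $Z$, so
$$b\ln2\ \ge\ \sum_jI(\Lambda_i;N_{ij}\mid Z)\ =\ \theta\sum_jI(\Lambda_i;N_{ij}\mid Z_{-j},Z_j=1).$$
Averaging over $i$ gives $b\ln2\ge\theta\Gamma\,\mathbb E\tau^2/e\ge0.0036k/e$. Hence $b\ge k/600$. □

Corollary 1 uses $O((\gamma k+\log m)d+kL^2)$ words per mapper, which matches Theorem 3 up to logarithmic factors. If in addition $\gamma k\ge\log m$, $\gamma d\ge L^2$ and $\omega\ge\log(nd)$, the match is up to a constant. The optimal message length is then $\Theta(\gamma kd\omega)$ bits.

## 7 Conclusions

On randomly split data, one MapReduce job can improve the $O(\alpha^2)$ ratio of [1] to $O(\alpha)$ while shipping $O(k+m\log m)$ vectors and a dimension-free sketch in place of $mk$ vectors. A refinement reaches $(1+\varepsilon)\alpha$. Both guarantees use shared randomness and exclude an event of small constant probability. For fixed $\varepsilon$, their message lengths are optimal up to logarithmic factors over the whole range from uniformly random to worst-case splits.

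The results are theoretical: the constants have not been optimized, and we report no experiments. We do not determine the best dependence on $\varepsilon$, or whether the term $\kappa\log(4k/\kappa)$ in Theorem 2 is necessary.

## References

[1] Y. Xu, W. Qu, Z. Li, G. Min, K. Li, and Z. Liu, "Efficient k-means++ approximation with MapReduce," *IEEE Trans. Parallel Distrib. Syst.*, 2014.

[2] D. Arthur and S. Vassilvitskii, "k-means++: The advantages of careful seeding," in *SODA*, 2007.

[3] S. Guha, A. Meyerson, N. Mishra, R. Motwani, and L. O'Callaghan, "Clustering data streams: Theory and practice," *IEEE Trans. Knowl. Data Eng.*, 2003.

[4] N. Ailon, R. Jaiswal, and C. Monteleoni, "Streaming k-means approximation," in *NIPS*, 2009.

[5] A. Aggarwal, A. Deshpande, and R. Kannan, "Adaptive sampling for k-means clustering," in *APPROX*, 2009.

[6] L. Huang and N. K. Vishnoi, "Coresets for clustering in Euclidean spaces: Importance sampling is nearly optimal," in *STOC*, 2020.

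[7] M. F. Balcan, S. Ehrlich, and Y. Liang, "Distributed k-means and k-median clustering on general topologies," in *NIPS*, 2013.

[8] X. Zhu, Y. Tian, L. Huang, and Z. Huang, "Space complexity of Euclidean clustering," arXiv:2403.02971, 2024.

[9] B. Bahmani, B. Moseley, A. Vattani, R. Kumar, and S. Vassilvitskii, "Scalable k-means++," *PVLDB*, 2012.

[10] V. Rozhoň, "Simple and sharp analysis of k-means||," in *ICML*, 2020.

[11] V. Cohen-Addad, L. Wang, D. P. Woodruff, and S. Zhou, "Distributed algorithms for Euclidean clustering," arXiv:2603.08615, 2026.

[12] J. Chen, H. Sun, D. P. Woodruff, and Q. Zhang, "Communication-optimal distributed clustering," in *NIPS*, 2016.

[13] V. Mirrokni and M. Zadimoghaddam, "Randomized composable core-sets for distributed submodular maximization," in *STOC*, 2015.

[14] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973.

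[15] R. R. Mettu and C. G. Plaxton, "The online median problem," *SIAM J. Comput.*, 2003.

[16] T. Sarlós, "Improved approximation algorithms for large matrices via random projections," in *FOCS*, 2006.

[17] R. S. Srinivasa, M. A. Davenport, and J. Romberg, "Localized sketching for matrix multiplication and ridge regression," arXiv preprint, 2020.

[18] M. Pilanci and M. J. Wainwright, "Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares," *J. Mach. Learn. Res.*, 2016.

[19] M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu, "Dimensionality reduction for k-means clustering and low rank approximation," in *STOC*, 2015.

[20] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, 2004.

[21] D. Achlioptas, "Database-friendly random projections: Johnson–Lindenstrauss with binary coins," *J. Comput. Syst. Sci.*, 2003.

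[22] T. T. Cai, R. Han, and A. R. Zhang, "On the non-asymptotic concentration of heteroskedastic Wishart-type matrix," *Electron. J. Probab.*, 2022.

[23] K. Makarychev, A. Reddy, and L. Shan, "Improved guarantees for k-means++ and k-means++ parallel," in *NeurIPS*, 2020.

[24] A. Reddy, "The exact approximation ratio of k-means++," arXiv:2611.14573, 2026.
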